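# A short proof of the oracle property for robust variable selection in high-dimensional generalized linear models

Claude

*Autonomous unpublished manuscript*

## Summary

Penalized robust quasilikelihood selects variables in a generalized linear model while limiting the effect of outliers. We give a short proof of the oracle theorem of Avella-Medina & Ronchetti (2018) for the robust adaptive lasso, allowing $o(n^{1/3})$ nonzero coefficients and a nonconvex loss. One moment bound for the score, used in two norms, yields existence, sparsity and asymptotic normality, and the sample Hessian never appears. The tuning conditions of the published statement are mutually incompatible, so we prove a corrected statement and show by examples that the corrections are needed.

*Some key words:* Adaptive lasso; Contraction inequality; Generalized linear model; Oracle property; Robust quasilikelihood.

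## 1. Introduction

A penalized estimator has the oracle property if it discards the irrelevant covariates and estimates the other coefficients as precisely as if the model were known. Fan & Li (2001) and Zou (2006) established this for folded concave penalties and the adaptive lasso in fixed dimension, and Fan & Lv (2011) treated high-dimensional generalized linear models. Avella-Medina & Ronchetti (2018) replaced the likelihood by the robust quasilikelihood of Cantoni & Ronchetti (2001). Their central result, Theorem 3, is the oracle property of the resulting adaptive lasso.

For a canonical likelihood the Hessian is nonrandom given the design. For a robust loss it is random, can be indefinite, and with Huber's function is discontinuous in the parameter. Existing analyses of such losses use several separate tools. Loh (2017) verifies restricted strong convexity, constructs a primal-dual witness, and then imports a normality theorem such as that of He & Shao (2000). Gauss & Nagler (2026), who treat much more general estimating equations, use matrix concentration for consistency and chaining for normality. For quantile regression, Fan et al. (2014) obtain normality from a separate quadratic approximation, which allows $o(n^{1/8})$ nonzero coefficients.

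In this paper we show that for the robust quasilikelihood a single estimate suffices. On a ball of radius $n^{-1/3}$ in the active coordinates, the centred active score is constant up to $o_p(n^{-1/2})$. Curvature is then needed only for the expected loss, where it is assumed, and the conclusions follow from first-order optimality. We use no restricted strong convexity, matrix concentration, covering argument or third derivative of the loss. The whole proof is in §§A·1 and A·2 of the Appendix.

The ingredients are classical, and our contribution is their economical combination. The decomposition of the score goes back to Huber (1967). Minimizing over the true support and then checking the other coordinates is the scheme of Fan & Lv (2011). The contraction inequality was applied to Lipschitz losses by van de Geer (2008) and Beyhum & Portier (2022), while Elsener & van de Geer (2019) derived oracle inequalities from population curvature and bounds on the empirical gradient. The proofs of Avella-Medina & Ronchetti (2018) are in a supplement that we have not seen, so our comments concern the main article. We use none of their results.

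## 2. Robust generalized linear models

### 2·1. *The estimator*

Let $z_i=(x_i,y_i)$ $(i=1,\ldots,n)$ be independent and identically distributed observations from a generalized linear model with link $g$, variance function $V$ and parameter $\beta_0\in\mathbb R^d$. Their distribution may depend on $n$. Write $\beta_0=(\beta_1^{\rm T},\beta_2^{\rm T})^{\rm T}$, where $\beta_2=0$ and the support is $\mathcal A=\{1,\ldots,k\}$ with $1\le k<d$. Put $s_n=\min_{j\le k}|\beta_{0j}|/2$, and let $u_S$ denote the subvector of $u$ indexed by $S$.

The robust quasilikelihood $\rho_n$, signed so that it is to be minimized, has gradient

$$
\Psi^{(n)}(\beta)=\frac1n\sum_{i=1}^n\Psi_i(\beta),\qquad \Psi_i(\beta)=\varphi(z_i,x_i^{\rm T}\beta)\,x_i. \tag{1}
$$

Here $\varphi(z,\eta)=w(x)h(y,\eta)$, where $w$ is a covariate weight and, for a bounded function $\psi$,

$$
h(y,\eta)=-\frac{\psi(r)-E_\eta\{\psi(r)\}}{V(\mu)^{1/2}}\,\frac{\partial\mu}{\partial\eta},\qquad \mu=g^{-1}(\eta),\quad r=\frac{y-\mu}{V(\mu)^{1/2}}.
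$$

The mean score $m(\beta)=E\{\Psi_i(\beta)\}$ therefore vanishes at $\beta_0$. Our theorems apply to any loss whose gradient has this property and the form (1).

Given an initial estimator $\tilde\beta$, the robust adaptive lasso minimizes

$$
F(\beta)=\rho_n(\beta)+\lambda_n\sum_{j=1}^d\hat w_j|\beta_j|,\qquad \hat w_j=1/|\tilde\beta_j|, \tag{2}
$$

with $1/0=\infty$ and $\infty\cdot0=0$. The loss need not be convex and the assumptions are local, so, as in Fan & Lv (2011), the results concern local minimizers. These are global when $\rho_n$ is convex.

### 2·2. *Regularity conditions*

Let $B,c_0,\ldots,c_3$ be positive constants independent of $n$, and let $\mathcal O=\{\beta:\|\beta-\beta_0\|_1\le c_0\}$. Write $M(\beta)=\partial m(\beta)/\partial\beta^{\rm T}$. Let $M_{11}$ and $Q_{11}$ be the leading $k\times k$ blocks of $M(\beta_0)$ and $\operatorname{var}\{\Psi_i(\beta_0)\}$. We use three conditions:

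*Condition* 1. for $\beta\in\mathcal O$, the matrix $M(\beta)$ exists and is symmetric with eigenvalues in $[c_1,c_2]$;

*Condition* 2. $\|\Psi_i(\beta_0)\|_\infty\le B$, and $\varphi(z,\cdot)$ is Lipschitz on $\{x^{\rm T}\beta:\beta\in\mathcal O\}$ with a constant $A(x)$ satisfying $A(x)\|x\|_\infty^2\le B$;

*Condition* 3. $\lambda_{\min}(Q_{11})\ge c_3$ and, for every fixed $C$,

$$
\|m_{\mathcal A}(\beta_0+\delta)-M_{11}\delta_{\mathcal A}\|_2=o(n^{-1/2}) \tag{3}
$$

uniformly over $\delta$ supported on $\mathcal A$ with $\|\delta\|_2\le C(k/n)^{1/2}$.

Conditions 1 and 2 are what we need from Conditions 5 and 6 of Avella-Medina & Ronchetti (2018) and their standing assumption of a bounded score, with all bounds read as uniform in $n$. Condition 3 is not among their hypotheses. It is used only for normality, and §4 shows that neither half can be omitted. If $k$ and the active submodel are fixed, it amounts to invertibility of $Q_{11}$, because (3) is then just differentiability. When $k$ grows, (3) is automatic in the following setting, which includes Huber's function.

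**Proposition 1.** *Let the exponential family, $g$ and $\psi$ be fixed, with $g^{-1}$ twice continuously differentiable and having nonzero derivative, and let $0\le w\le1$. Let $\psi$ be bounded and Lipschitz, with $r\psi'(r)$ bounded and $r\psi(r)>0$ for $r\ne0$. Suppose that $\|x_{\mathcal A}\|_\infty$ is uniformly bounded and that $x^{\rm T}\beta_0$ lies in a fixed compact subset of the interior of its admissible range. Then Condition 1 and $k=o(n^{1/3})$ imply* (3). *In the Gaussian linear model the restriction on $x^{\rm T}\beta_0$ is unnecessary.*

## 3. Asymptotic analysis in high dimensions

### 3·1. *Oracle properties of the robust adaptive lasso*

Write $a_n\gg b_n$ when $b_n/a_n\to0$, and put $r_n=\{(k\log d)/n\}^{1/2}$.

**Theorem 1.** *Assume Conditions 1 and 2, $k=o(n^{1/3})$ and $\|\tilde\beta-\beta_0\|_2=O_p(r_n)$. Suppose that*

$$
\lambda_n/r_n\gg\{(k+\log d)/n\}^{1/2},\qquad s_n\gg\lambda_n(nk)^{1/2}. \tag{4}
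$$

*Then there is $\hat\beta=(\hat\beta_1^{\rm T},\hat\beta_2^{\rm T})^{\rm T}$, which is a local minimizer of* (2) *with probability tending to one, such that*

$$
\|\hat\beta_1-\beta_1\|_2=O_p\{(k/n)^{1/2}\},\qquad \|m_{\mathcal A}(\hat\beta)+\Psi^{(n)}_{\mathcal A}(\beta_0)\|_2=o_p(n^{-1/2}). \tag{5}
$$

*It has the following properties:*

(a) *sparsity, $\operatorname{pr}(\hat\beta_2=0)\to1$;*

(b) *asymptotic normality under Condition 3, $n^{1/2}{\rm v}^{\rm T}Q_{11}^{-1/2}M_{11}(\hat\beta_1-\beta_1)\to N(0,1)$ in distribution for any nonrandom unit vectors ${\rm v}\in\mathbb R^k$.*

The initial estimator may be computed from the same data and need not be sparse. The dimension is restricted only through (4), which can be met exactly when $s_n\gg k\{(k+\log d)(\log d)/n\}^{1/2}$. In particular $s_n\gg(k/n)^{1/2}$, so (5) also shows that all active variables are selected with probability tending to one.

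### 3·2. *Relation to the published statement*

Theorem 3 of Avella-Medina & Ronchetti (2018) has the same estimator, initial rate and range of $k$. It assumes $\log d=O(n^\alpha)$ with $0<\alpha<1/2$ and, in place of (4),

$$
s_n\gg\lambda_n,\qquad\lambda_n(nk)^{1/2}\to0,\qquad\lambda_nr_n\gg\max\{(k/n)^{1/2},\,n^{-\alpha}(\log n)^{1/2}\}. \tag{6}
$$

The third requirement forces $\lambda_n(\log d)^{1/2}\to\infty$, whereas the second forces $\lambda_n(\log d)^{1/2}\to0$. As printed, the theorem is therefore vacuously true. We read $\lambda_nr_n$ as a misprint for $\lambda_n/r_n$, the penalty level guaranteed on an inactive coordinate.

With this reading, (6) implies (4) whenever $s_n$ is bounded away from zero and $\alpha\le1/3$. If either restriction is dropped, (6) no longer implies the oracle property, as Examples 1 and 2 show. Assumption (4) covers both vanishing signals and $\alpha>1/3$.

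The published statement also standardizes by $M_{11}Q_{11}^{-1/2}$. The asymptotic covariance matrix is $M_{11}^{-1}Q_{11}M_{11}^{-1}$, which calls for the order used in (b). The two versions agree when the matrices commute.

### 3·3. *Other penalties*

The proof uses only an upper bound on the slope of the penalty in the active coordinates and a lower bound in the others, so it also covers folded concave penalties.

**Theorem 2.** *Assume Conditions 1 and 2 and $k=o(n^{1/3})$. Let $p_\lambda$ be nondecreasing, concave and continuously differentiable on $[0,\infty)$, with $p_\lambda'(0)=c\lambda$ for a fixed $c>0$. If*

$$
\lambda_n\gg\{(k+\log d)/n\}^{1/2},\qquad s_n\gg(k/n)^{1/2},\qquad p'_{\lambda_n}(s_n)(nk)^{1/2}\to0,
$$

*then the conclusions of Theorem 1 hold for the objective $\rho_n(\beta)+\sum_jp_{\lambda_n}(|\beta_j|)$.*

This corresponds to Theorem 5 of Avella-Medina & Ronchetti (2018), whose printed requirements $\lambda_n\gg(k/n)^{1/2}$ and $\lambda_n(nk)^{1/2}\to0$ are also incompatible. No irrepresentability condition or bound on the concavity of the penalty is needed.

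The same moment bound supplies an initial estimator.

**Proposition 2.** *Assume Conditions 1 and 2 and $k^2\log d=o(n)$. Let $\lambda=C\{(\log d)/n\}^{1/2}$ for a fixed $C\ge22B(1+2c_0)$. For large $n$, with probability at least $1-2d^{-2}$, the function $\rho_n(\beta)+\lambda\|\beta\|_1$ has a local minimizer $\tilde\beta$ with $\|\tilde\beta-\beta_0\|_2\le3Cr_n/(2c_1)$.*

This does not cover the whole range of $k$ and $d$ in their Theorem 4. It suffices for Theorem 1 when $d\to\infty$ and $s_n$ is bounded above, since (4) then implies $k^3\log d=o(n)$.

## 4. Examples

We start from the model $y=x^{\rm T}\beta_0+\varepsilon$, where the entries of $x$ are independent random signs and $\varepsilon$ is an independent standard normal variable. Take $w=1$ and $\psi=\tanh$, so that $\Psi_i(\beta)=\tanh(x_i^{\rm T}\beta-y_i)x_i$. Put $G(u)=E\{\tanh(u+\varepsilon)\}$ and $\sigma^2=E(\tanh^2\varepsilon)$. Since $M(\beta_0+\delta)=E\{G'(x^{\rm T}\delta)xx^{\rm T}\}$, Conditions 1–3 hold with $c_0=B=1$.

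Unless stated otherwise, $k=1$, $\beta_1=1$, $d=n$, $\lambda_n=n^{-2/3}$ and $\tilde\beta=\beta_0$. When $\tilde\beta=\beta_0$, minimizing (2) is a strictly convex problem in one variable, so the minimizer is unique. Every example satisfies Conditions 1 and 2, and satisfies (6) with $\alpha=2/5$ and $\lambda_n/r_n$ in place of $\lambda_nr_n$.

*Example* 1: *weak signal.* Let $\beta_1=n^{-1/6}$, so that $\lambda_n(nk)^{1/2}=2s_n$. The argument of §A·2, with $L=n^{-1/2}$, gives $\hat\beta_1-\beta_1=O_p(n^{-1/2})$. Thus, with probability tending to one, $\hat\beta_1>0$ and $\Psi_1^{(n)}(\hat\beta)=-n^{-1/2}$. By (A1), (A3) and (3), the limit in (b) is $N(-1/\sigma,1)$.

*Example* 2: *large dimension.* Let $d=\lceil\exp(n^{2/5})\rceil$, so that $\lambda_n/r_n\sim n^{-11/30}$. Given the errors, the variables $\xi_j=\Psi_j^{(n)}(\beta_0)$ are independent. Split the sample into $N=\lfloor n^{1/3}\rfloor$ nearly equal blocks. By Chebyshev's inequality and a union bound, $\sum\tanh^2\varepsilon_i\ge\sigma^2n^{2/3}/2$ in every block with probability tending to one.

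On this event, the Berry–Esseen theorem shows that each block contributes at least $cn^{1/3}$ to $n\xi_j$ with conditional probability at least $1/4$, for a small fixed $c>0$. Since $d4^{-N}\to\infty$, the index $J>1$ maximizing $\xi_j$ has $\xi_J\ge cn^{-1/3}/2$ with probability tending to one.

Take $\tilde\beta=\beta_0+r_ne_J$, where $e_J$ is the $J$th coordinate vector. Properties (a) and (b) would give $\Psi_J^{(n)}(\hat\beta)=\xi_J+O_p(n^{-1/2})$. This contradicts the optimality condition $|\Psi_J^{(n)}(\hat\beta)|\le\lambda_n/r_n$.

*Example* 3: *nonlinear mean score.* Multiply $x$ by an independent factor equal to $1$ or $n^{1/2}$ with equal probabilities, and take $w(x)=\|x\|_\infty^{-2}$. Then $M_{11}=G'(0)$, $Q_{11}\to\sigma^2/2$ and, locally uniformly in $t$,

$$
n^{1/2}m_1(\beta_0+n^{-1/2}te_1)\to\{M_{11}t+G(t)\}/2.
$$

Put $\hat t=n^{1/2}(\hat\beta_1-\beta_1)$. By (5), $\{M_{11}\hat t+G(\hat t)\}/2$ converges in distribution to $N(0,\sigma^2/2)$. Property (b) would give $M_{11}\hat t$ the same limit. Since $|G|\le1$, comparison of the tails shows that this is impossible.

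*Example* 4: *vanishing score variance.* Replace $\varepsilon$ by $\varepsilon/n$, rescaling $\psi$ and $w$ so that $\Psi_i$ keeps its form. Then (3) holds, but $Q_{11}\le n^{-2}$. Property (b) would give $\hat\beta_1-1=O_p(n^{-3/2})$ and hence $\Psi_1^{(n)}(\hat\beta)=O_p(n^{-3/2})$. Optimality requires this quantity to equal $-n^{-2/3}$.

## Appendix

### A·1. *A moment bound for the score*

Put $\xi=\Psi^{(n)}(\beta_0)$ and define $R(\delta)$ by

$$
\Psi^{(n)}(\beta_0+\delta)=\xi+m(\beta_0+\delta)+R(\delta). \tag{A1}
$$

Thus $R(\delta)$ is the centred average of the increments $\Psi_i(\beta_0+\delta)-\Psi_i(\beta_0)$. We use three textbook inequalities, in which $p\ge2$ and the $\epsilon_i$ are independent random signs, independent of the data.

(i) *Symmetrization* (van der Vaart & Wellner, 1996, Lemma 2.3.1). For a class of integrable functions $f$,
$$E\sup_f\Big|\sum_i\{f(z_i)-Ef(z_i)\}\Big|^p\le2^pE\sup_f\Big|\sum_i\epsilon_if(z_i)\Big|^p.$$

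(ii) *Contraction* (Ledoux & Talagrand, 1991, Theorem 4.12). For bounded $U\subset\mathbb R^n$ and 1-Lipschitz functions $f_i:\mathbb R\to\mathbb R$ with $f_i(0)=0$,
$$E\sup_{u\in U}\Big|\sum_i\epsilon_if_i(u_i)\Big|^p\le2^pE\sup_{u\in U}\Big|\sum_i\epsilon_iu_i\Big|^p.$$

(iii) *Khintchine's inequality* (Haagerup, 1981). For $u\in\mathbb R^n$, $E|\sum_i\epsilon_iu_i|^p\le p^{p/2}\|u\|_2^p$.

**Lemma A1.** *Assume Condition 2. Let $p\ge2$, $1/p+1/q=1$ and $S\subset\{1,\ldots,d\}$. Let $T$ be the set of $\delta$ supported on $S$ with $\|\delta\|_1\le c_0$ and $\|\delta\|_q\le t$. Then*

$$
E\|\xi_S\|_p^p\le|S|(2B)^p(p/n)^{p/2},\qquad E\sup_{\delta\in T}\|R_S(\delta)\|_p^p\le|S|^2(4Bt)^p(p/n)^{p/2}.
$$

*Proof.* The first bound follows from (i) and (iii), applied to each coordinate.

For the second, fix $j\in S$ and put $a_i=A(x_i)x_{ij}x_i$, so that $\|a_i\|_\infty\le B$. By (1) and Condition 2, given the data, $\Psi_{ij}(\beta_0+\delta)-\Psi_{ij}(\beta_0)$ is a 1-Lipschitz function of $a_i^{\rm T}\delta$ that vanishes at zero. Extend it as a constant beyond each end of its interval of definition. Applying (i), (ii), Hölder's inequality and (iii) in turn gives

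$$
E\sup_{\delta\in T}|R_j(\delta)|^p\le4^pE\sup_{\delta\in T}\Big|\frac1n\sum_i\epsilon_ia_i^{\rm T}\delta\Big|^p\le(4t)^p\sum_{l\in S}E\Big|\frac1n\sum_i\epsilon_ia_{il}\Big|^p\le|S|(4Bt)^p(p/n)^{p/2}.
$$

Now sum over $j\in S$. $\square$

### A·2. *Proof of Theorem 1*

For $\|\delta\|_1\le c_0$, Condition 1 and the mean value theorem give

$$
\delta^{\rm T}m(\beta_0+\delta)\ge c_1\|\delta\|_2^2,\qquad\|m(\beta_0+\delta)\|_\infty\le c_2\|\delta\|_2. \tag{A2}
$$

Let $K$ be the set of $\beta$ supported on $\mathcal A$ with $\|\beta-\beta_0\|_2\le n^{-1/3}$. It lies in the interior of $\mathcal O$ for large $n$, because $k^{1/2}n^{-1/3}\to0$. Lemma A1 with $S=\mathcal A$, $p=2$ and $t=n^{-1/3}$ gives

$$
\|\xi_{\mathcal A}\|_2=O_p\{(k/n)^{1/2}\},\qquad\sup_{\beta\in K}\|R_{\mathcal A}(\beta-\beta_0)\|_2=O_p(kn^{-5/6})=o_p(n^{-1/2}). \tag{A3}
$$

With $S=\{1,\ldots,d\}$, $t=c_0$ and $p=4\log d$, so that $d^{2/p}={\rm e}^{1/2}$, it gives

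$$
\sup_{\|\delta\|_1\le c_0}\|\xi+R(\delta)\|_\infty=O_p[\{(\log d)/n\}^{1/2}]. \tag{A4}
$$

The inequalities below hold with probability tending to one.

*The weights.* By (4), $s_n\gg kr_n$, so $|\tilde\beta_j|\ge s_n$ for all $j\le k$. The penalty is therefore Lipschitz on $K$ in the Euclidean norm, with constant $L=\lambda_nk^{1/2}/s_n$. For $j>k$ we have $\lambda_n\hat w_j\ge b$, where $b=\lambda_n/\max(r_n,\|\tilde\beta-\beta_0\|_2)$. Again by (4),

$$
L=o(n^{-1/2}),\qquad\{(k+\log d)/n\}^{1/2}/b=o_p(1). \tag{A5}
$$

*The active coordinates.* Let $\hat\beta=\beta_0+\delta$ be a measurably chosen minimizer of $F$ on the compact convex set $K$. Moving from $\hat\beta$ towards any $\beta\in K$ cannot decrease $F$, so

$$
(\hat\beta-\beta)^{\rm T}\Psi^{(n)}(\hat\beta)\le L\|\hat\beta-\beta\|_2. \tag{A6}
$$

Taking $\beta=\beta_0$ and using (A1)–(A3), we get

$$
c_1\|\delta\|_2\le L+\|\xi_{\mathcal A}\|_2+\|R_{\mathcal A}(\delta)\|_2=O_p\{(k/n)^{1/2}\}=o_p(n^{-1/3}).
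$$

Thus $\hat\beta$ is in the relative interior of $K$, and (A6) gives $\|\Psi^{(n)}_{\mathcal A}(\hat\beta)\|_2\le L$. Together with (A1), (A3) and (A5), this proves (5).

*The inactive coordinates.* By (A1), (A2), (A4) and the bound on $\delta$,

$$
\|\Psi^{(n)}(\hat\beta)\|_\infty\le\|\xi+R(\delta)\|_\infty+c_2\|\delta\|_2=O_p[\{(k+\log d)/n\}^{1/2}].
$$

By (A5) and continuity, $\|\Psi^{(n)}\|_\infty<b$ on a ball about $\hat\beta$ in $\mathbb R^d$. Take $\beta$ sufficiently close to $\hat\beta$, and obtain $\beta^\circ\in K$ by setting its last $d-k$ coordinates to zero. This lowers the penalty by at least $b\|\beta-\beta^\circ\|_1$ and raises the loss by at most the same amount. Hence $F(\beta)\ge F(\beta^\circ)\ge F(\hat\beta)$. So $\hat\beta$, which has $\hat\beta_2=0$, is a local minimizer in $\mathbb R^d$. This proves (a).

*Normality.* Assume Condition 3 and put $u=Q_{11}^{-1/2}{\rm v}$, so that $\|u\|_2\le c_3^{-1/2}$. By (3) and (5),

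$$
n^{1/2}u^{\rm T}M_{11}(\hat\beta_1-\beta_1)=-n^{-1/2}\sum_{i=1}^nu^{\rm T}\Psi_{i,\mathcal A}(\beta_0)+o_p(1).
$$

The summands are independent with mean zero and variance one, and are bounded by $B(k/c_3)^{1/2}=o(n^{1/2})$. Lindeberg's theorem gives (b). $\square$

### A·3. *Proofs of the other results*

*Proof of Theorem* 2. Give $K$ the radius $\min(n^{-1/3},s_n)$, which is still of larger order than $(k/n)^{1/2}$. On $K$ the active coordinates have modulus at least $s_n$, so by concavity we may take $L=k^{1/2}p'_{\lambda_n}(s_n)$. For small $t\ge0$ we have $p_{\lambda_n}(t)-p_{\lambda_n}(0)\ge bt$ with $b=c\lambda_n/2$. Thus (A5) holds, and the rest of §A·2 applies with this radius. $\square$

*Proof of Proposition* 1. We use the classical device of transferring a derivative to the density through Fisher consistency. Let $f_\eta$ be the density of $y$, and let a dot denote differentiation in $\eta$. Uniformly on compact sets of $\eta$, we have $\int|\dot f_\eta|=O(1)$ and $\int|f_{\eta+u}-f_\eta-u\dot f_\eta|=O(u^2)$. On such sets $|\dot r|=O(1+|r|)$, so the assumptions on $\psi$ make $h$ bounded and Lipschitz in $\eta$, uniformly in $y$.

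Since $\int h(y,\eta+u)f_{\eta+u}=0$, as $u\to0$ we have

$$
E_\eta\{h(y,\eta+u)\}=\int h(y,\eta+u)(f_\eta-f_{\eta+u})=D(\eta)u+O(u^2),
$$

where $D(\eta)=-\int h(y,\eta)\dot f_\eta=\dot\mu^2V(\mu)^{-1}E_\eta\{r\psi(r)\}$. The function $D$ is continuous and positive, so the remainder is at most $C_1D(\eta)u^2$ in modulus on the given compact set. In the Gaussian linear model neither $D$ nor the remainder depends on $\eta$, so compactness is not needed.

It follows that $M_{11}=E\{w(x)D(x^{\rm T}\beta_0)x_{\mathcal A}x_{\mathcal A}^{\rm T}\}$. For $\delta$ as in (3), $u=x^{\rm T}\delta=O(kn^{-1/2})$ tends to zero uniformly. The left-hand side of (3) is therefore at most

$$
C_1E\{w(x)D(x^{\rm T}\beta_0)(x^{\rm T}\delta)^2\|x_{\mathcal A}\|_2\}\le C_2k^{1/2}\delta_{\mathcal A}^{\rm T}M_{11}\delta_{\mathcal A}=O(k^{3/2}/n)=o(n^{-1/2}).\qquad\square
$$

*Proof of Proposition* 2. Apply Markov's inequality to the two bounds of Lemma A1, with the choices made for (A4). Since $4{\rm e}<11$, the left-hand side of (A4) is at most $\lambda/2$ with probability at least $1-d^{-3}-d^{-2}$.

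On this event, let $\tilde\beta=\beta_0+\delta$ minimize the objective on $\mathcal O$. Moving towards $\beta_0$ and using convexity of the norm gives

$$
\delta^{\rm T}\Psi^{(n)}(\tilde\beta)\le\lambda(\|\beta_0\|_1-\|\tilde\beta\|_1)\le\lambda(\|\delta_{\mathcal A}\|_1-\|\delta_{\mathcal A^c}\|_1).
$$

By (A1) and (A2) we obtain the usual lasso cone inequality, $2c_1\|\delta\|_2^2\le\lambda(3\|\delta_{\mathcal A}\|_1-\|\delta_{\mathcal A^c}\|_1)$. Hence $\|\delta\|_2\le3\lambda k^{1/2}/(2c_1)$ and $\|\delta\|_1\le4k^{1/2}\|\delta\|_2\le6k\lambda/c_1$. The last bound is less than $c_0$ for large $n$, so $\tilde\beta$ is interior to $\mathcal O$ and is a local minimizer. $\square$
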